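# Optimal Ex Post Multigroup Fairness in Ranking with Correlated Merits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rankings are chosen before the merits of the ranked individuals are known. Devic, Korolova, Kempe, and Sharan showed that uncertainty aware rankings give every group its deserved share of each position in expectation, provided that individuals and their labels are independent. They asked what is possible under correlation. We study repeated ranking when each pool and its labels are drawn from an arbitrary unknown joint distribution, and we measure fairness on the rankings that are actually output. Over $T$ rounds, even a ranker that samples from the true distribution can drift $\Omega(\sqrt T)$ away from the realized merit rankings. We show that the optimal error is governed instead by the hereditary discrepancy of the groups. Among rankers that lose $O(\rho)$ utility per round, the minimax error is $\mathrm{herdisc}_{\rho^2T}(\mathcal C)/\rho$, up to polylogarithmic factors. It is attained for all groups, cutoffs, and times simultaneously, by an anonymous ranker with optimal stability. For constant $\rho$ and groups defined by a fixed number of demographic attributes, the total error is polylogarithmic.

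## 1 Introduction

A hiring platform orders applicants before it learns how they perform, and a marketplace orders sellers before it learns what the buyer likes. A natural standard of fairness in such settings is that each group should receive the positions it would have received had merits been known.

Devic et al. (2024) showed how to meet this standard for many overlapping groups at once. They train a multiaccurate predictor, sample a label for each individual from its prediction, and sort by the sampled labels. This is the *uncertainty aware* (UA) ranking of Singh et al. (2021). Their analysis assumes that the individuals in a pool are drawn independently and that their labels are independent. In practice, a pool is retrieved for one query and judged by one user, so both assumptions fail. Devic et al. leave open whether multigroup fairness can be achieved under correlation, and whether it can be learned from correlated data.

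Their guarantee also holds only in expectation, whereas an auditor sees the rankings that were shown. Suppose two groups compete for one position, and a fair coin determines which deserves it. After $T$ rounds of UA ranking with a perfect predictor, one group is typically short by about $\sqrt T$ positions. This may look like an unavoidable cost of not knowing the merits. We show that it is avoidable.

We ask for three properties.

**Ex post multigroup fairness.** At all times and for all $k$, each group's cumulative share of the top $k$ positions should be close to its share under the realized merits.

**Anonymity and stability.** The order in which individuals are listed should not matter, and a small change in the predictions should cause only a small change in the distribution over rankings.

**Utility.** The ranker should do nearly as well as the best policy that knows the data distribution and is only required to be fair in expectation.

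### 1.1 Our Contributions

We determine the optimal tradeoff among these properties up to polylogarithmic factors. Rounds are i.i.d., and nothing is assumed about the dependence within a round or the quality of the predictions.

Our main result (Section 4) is a ranker that, for any $\rho\in[T^{-1/2},1]$, is anonymous and $O(1/\rho)$-stable, loses $O(\rho)$ utility per round, and has cumulative fairness error

$$\tilde O\big(\mathrm{herdisc}_{\rho^2T}(\mathcal C)/\rho\big).$$

Here $\mathrm{herdisc}_R(\mathcal C)$ is the largest discrepancy of the groups $\mathcal C$ on $R$ individuals. The hidden factor is polylogarithmic in $T$, $|\mathcal C|$, and the pool size $n$. In Section 5, we prove a matching lower bound for *every* nontrivial collection $\mathcal C$, and show that the stability is optimal as well.

For constant $\rho$, classical discrepancy bounds (Banaszczyk, 1998; Matoušek, 1999) give the following.

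| Groups | Total error over $T$ rounds |
|---|---|
| Conjunctions of intervals over a fixed number of attributes | $\tilde O(1)$ |
| Each individual belongs to at most $s$ groups | $\tilde O(\sqrt s)$ |
| Halfspaces over $d\ge2$ attributes, $d$ fixed | $\tilde O(T^{1/2-1/(2d)})$ |
| Arbitrary groups | $\tilde O(\sqrt{\lvert\mathcal C\rvert})$ |

Attributes are taken to have finite precision, so that $\mathcal C$ is finite. The first row is the case that Devic et al. expect in practice. Singletons have discrepancy one, so in a finite population the guarantee can also cover every individual, at a cost polylogarithmic in the population size.

The natural way to beat $\sqrt T$ is to compensate groups that have fallen behind. The difficulty is that this may be impossible: a group that always deserves the top position can never be repaid for missing it. Our key observation is that the errors of a fair policy are large only in directions in which there is room to repay them (Lemma 7). We combine this with a multiplicative concentration inequality whose additive term is the hereditary discrepancy (Lemma 6), and with a schedule that repays debts at all time scales (Lemma 8).

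The results have some limitations. The ranker uses group memberships and sees all labels after each round. The logarithmic factors are large and have not been optimized. The optimal ranker comes from a minimax argument and is not efficient. We also give a polynomial-time ranker, whose error is $\tilde O(n|\mathcal C|/\rho)$.

### 1.2 Related Work

**Fairness in Ranking.** The closest work is that of Devic et al. (2024), whose fairness benchmark, stability notion, and utility model we adopt. Dwork et al. (2019) first connected rankings with multicalibration. Fairness amortized over many rounds is due to Biega et al. (2018). The controller of Morik et al. (2020) keeps cumulative disparity bounded for disjoint groups with fixed target merits, under a feasibility condition. Our groups overlap, our targets are revealed only after each decision, and we assume no such condition. Gorantla et al. (2023) enforce known quotas within a single ranking.

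**Online Multigroup Prediction.** Approachability methods give cumulative error $\tilde O(\sqrt T)$ on overlapping groups, even for adversarial data (Lee et al., 2022). For related guarantees, see Ramalingam et al. (2025), Angelopoulos et al. (2025), and Lee et al. (2026). Faster rates are known for disjoint groups. They are also known with instance-dependent constants, which can be exponential in the number of groups (Block and Levin, 1970; Welling, 2009; Mannor and Perchet, 2013). To our knowledge, our bound is new even for binary prediction (Corollary 5).

**Discrepancy.** Online vector balancing and thinning achieve polylogarithmic error in many settings (Dwivedi et al., 2019; Bansal et al., 2021; Alweiss et al., 2021). There, the algorithm sees a vector and then chooses its sign or whether to keep it. Our ranker acts before its error is determined, and the directions in which it can correct errors depend on the unknown distribution. Hereditary discrepancy also governs the error of private query release (Nikolov et al., 2013).

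We borrow three techniques: sparsification by repeated halving (Matoušek et al., 1993; Reis and Rothvoss, 2022), chaining with an offset (Liang et al., 2015), and the reduction of a minimax problem to a Bayesian one (see, e.g., Bubeck et al., 2015).

## 2 Notation and Preliminaries

Matrix norms are entrywise, and $a^+=\max\{a,0\}$. The support function of a compact convex set $K$ is $H_K(\theta)=\max_{v\in K}\langle\theta,v\rangle$. Support functions add under Minkowski sums, and $K\subseteq K'$ if and only if $H_K\le H_{K'}$.

### 2.1 Pools and Rankers

Let $\mathcal X$ be a set of individuals and $\mathcal C$ a finite collection of subsets of $\mathcal X$, called groups. There are $T\ge2$ rounds. Each round consists of

- a pool $\mathbf x\in\mathcal X^n$,
- a matrix $P$ whose rows $p_1,\dots,p_n$ are predicted distributions over the labels $[L]$, and
- true labels $\lambda\in[L]^n$.

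The triples $(\mathbf x,P,\lambda)$ are drawn independently across rounds from an arbitrary unknown distribution $\mathcal D$.

In round $t$, a *ranker* sees $(\mathbf x_t,P_t)$, outputs a permutation matrix $\pi_t$, and then sees $\lambda_t$. A randomized ranking is a doubly stochastic matrix $M$, where $M_{ij}$ is the probability that individual $i$ receives position $j$. The *merit ranking* $Y_t$ is the doubly stochastic matrix that sorts by decreasing true label and breaks ties uniformly. In the independent model of Devic et al., $\mathbb E[Y\mid\mathbf x]$ is the UA ranking of the ground truth predictor.

### 2.2 Desiderata of Rankers

Let $m=n|\mathcal C|$. The *share vector* $\Phi(\mathbf x,M)\in[0,1]^m$ records the fraction of the top $k$ positions held by each group:

$$\Phi(\mathbf x,M)_{S,k}=\frac1k\sum_{i:\,x_i\in S}\ \sum_{j\le k}M_{ij}.$$

**Definition 1 (Ex Post Error).** The *surplus* in round $t$ is $d_t=\Phi(\mathbf x_t,\pi_t)-\Phi(\mathbf x_t,Y_t)$. The *error* of a ranker is

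$$\mathrm{Err}=\max_{t\le T}\Big\|\sum_{s\le t}d_s\Big\|_\infty .$$

The error is a total, not an average. Nonincreasing position weights that sum to one are convex combinations of normalized top-$k$ indicators. Hence $\mathrm{Err}$ also bounds the error in each group's exposure under all such weights.

Conditioned on the past, a ranker uses some ranking function $r_t(\mathbf x,P)$ in round $t$. The ranker is *anonymous* if permuting the individuals along with their predictions permutes the rows of each $r_t$ in the same way. It is *$\gamma$-stable* if $\|r_t(\mathbf x,P)-r_t(\mathbf x,P')\|_\infty\le\gamma\|P-P'\|_1$ always holds.

Fix position weights $w_1\ge\dots\ge w_n\ge0$ that sum to one. Fix also a score $\tau(p)\in[0,1]$ with $|\tau(p)-\tau(p')|\le\|p-p'\|_1$. The utility of a ranking is $U(P,M)=\sum_{i,k}M_{ik}w_k\tau(p_i)$. Our benchmark is

$$\mathrm{OPT}(\mathcal D)=\sup\big\{\mathbb E\,U(P,r(\mathbf x,P)) \;:\; \mathbb E\,\Phi(\mathbf x,r(\mathbf x,P))=\mathbb E\,\Phi(\mathbf x,Y)\big\}.$$

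The supremum is over all ranking functions, stable or not. One feasible choice is $r=\mathbb E[Y\mid\mathbf x,P]$.

### 2.3 Discrepancy

Define

$$\mathrm{herdisc}_R(\mathcal C)=\max_{V\subseteq\mathcal X,\ |V|\le\lceil R\rceil}\ \ \min_{\chi\in\{\pm1\}^V}\ \max_{S\in\mathcal C}\Big|\sum_{x\in S\cap V}\chi(x)\Big|.$$

For a matrix $A$, let $\gamma_2(A)$ be the least value of $\max_i\|u_i\|_2\cdot\max_j\|v_j\|_2$ over factorizations $A_{ij}=\langle u_i,v_j\rangle$. Let $\mathrm{detlb}(A)$ be the maximum of $|\det A_0|^{1/s}$ over all $s$ and all $s\times s$ submatrices $A_0$. We use the following known facts.

- **(F1)** Every $s\times s$ submatrix $A_0$ of the incidence matrix of $\mathcal C$ satisfies $|\det A_0|^{1/s}\le2\,\mathrm{herdisc}_s(\mathcal C)$ (Lovász et al., 1986).
- **(F2)** If $A$ has rank at most $r$, then $\gamma_2(A)=O(\log 2r)\,\mathrm{detlb}(A)$. If $A$ has $p$ rows, then $\|A\chi\|_\infty=O(\sqrt{\log 2p})\,\gamma_2(A)$ for some sign vector $\chi$ (Matoušek et al., 2020).
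- **(F3)** $\gamma_2$ is a norm, is invariant under transposition, and is submultiplicative under entrywise products. Its square is subadditive when matrices are placed side by side. The $n\times n$ triangular matrix of ones has $\gamma_2=O(\log 2n)$ (see Matoušek et al., 2020).
- **(F4)** For any vectors $v_i$ of Euclidean norm at most one, there are random signs $\chi_i$ such that $\mathbb E\exp\langle u,\sum_i\chi_iv_i\rangle\le\exp(20\|u\|_2^2)$ for all $u$ (Bansal et al., 2018).

## 3 Correlation and Rankings

Two simple obstacles explain our model. First, under correlation, even perfect predictions of individual labels do not determine a fair ranking.

**Proposition 2.** *There is a distribution with i.i.d. individuals and exactly correct marginal predictions on which every ranking function of $P$ alone misses some group's expected share of the top position by $1/2-o(1)$ as $n\to\infty$.*

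*Proof.* Each individual has type $a$ or $b$ with equal probability, and has the higher of two labels with probability $p=n^{-1/2}$. The labels of type $a$ are decided by one shared coin, and those of type $b$ by independent coins. The matrix $P$ does not depend on the types, so the individual ranked first has type $b$ with probability $1/2$. Under the merit ranking, this probability is at least $(1-p)(1-(1-p/2)^n)=1-o(1)$. ∎

Second, some assumption *across* rounds is needed for discrepancy to govern the error. Disjoint groups have hereditary discrepancy one, but an argument in the style of the carpool lower bounds of Ajtai et al. (1998) gives the following.

**Proposition 3.** *For $g\ge2$ disjoint nonempty groups, $n=2$, and any ranker, there is a fixed sequence of $T=g^3$ rounds with $\mathbb E[\mathrm{Err}]=\Omega(T^{1/3})$.*

*Proof.* Let $u\in\mathbb R^g$ be the expected cumulative deficit at the top position. While $\|u\|_\infty\le(g-1)/8$, two groups $i,j$ satisfy $|u_i-u_j|\le1/4$. Present one member of each. One of them, say that of $i$, is ranked second with probability $s\ge1/2$; give it the higher label. Then $\|u\|_2^2$ grows by $2s(s+u_i-u_j)\ge1/4$. After more than $g^3/16$ such rounds, $\|u\|_\infty>(g-1)/8$. ∎

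## 4 Multigroup Fairness Guarantees

Fix $\rho\in[T^{-1/2},1]$ and $\eta\in(0,1)$, and write

$$R_0=\lceil\rho^2T\rceil,\qquad h=\max\{1,\mathrm{herdisc}_{R_0}(\mathcal C)\},\qquad\Lambda=\ln(2mT/\eta).$$

**Theorem 4.** *There is an anonymous, $\lceil1/\rho\rceil$-stable ranker such that for every distribution $\mathcal D$:*

1. *With probability at least $1-\eta$, $\ \mathrm{Err}=O(\Lambda^{10}h/\rho)$.*
2. *The expected utility per round is at least $\mathrm{OPT}(\mathcal D)-3\rho$.*

Binary prediction is the special case in which $x_t$ competes against a dummy individual who belongs to no group. Taking $n=2$ and $\rho=1$ gives the following.

**Corollary 5.** *For i.i.d. pairs $(x_t,y_t)\in\mathcal X\times\{0,1\}$ from an unknown distribution, there are online predictions $\hat y_t\in\{0,1\}$ such that, with probability at least $1-\eta$, all $S\in\mathcal C$ and $t\le T$ satisfy*

$$\Big|\sum_{s\le t}\mathbf 1_{x_s\in S}\,(y_s-\hat y_s)\Big|=\tilde O(\mathrm{herdisc}_T(\mathcal C)).$$

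### 4.1 Anonymity and Stability

In each round, our ranker first shuffles the pool uniformly. It then replaces each score by $\tilde\tau_i=\lfloor b\,\tau(p_i)+\zeta_i\rfloor/b$, where $b=\lceil1/\rho\rceil$ and the $\zeta_i$ are independent and uniform on $[0,1)$. From then on it uses only the *context* $c$, which lists the group memberships and rounded scores.

Shuffling gives anonymity. Replacing $P$ by $P'$ changes the context with probability at most $b\sum_i|\tau(p_i)-\tau(p_i')|$. This gives $b$-stability, regardless of what the ranker does next.

The pairs $(c_t,Y_t)$ are now i.i.d. from an unknown law $Q$ on a known finite set. A *policy* maps contexts to randomized rankings. Its *drift* under $Q$ is its expected surplus. Let $\mathrm{OPT}(Q)$ be the largest expected utility, computed with rounded scores, of a policy with zero drift.

Rounding is unbiased, so averaging a feasible ranking function given the context shows that $\mathrm{OPT}(Q)\ge\mathrm{OPT}(\mathcal D)$. True and rounded utilities differ by at most $\rho$. Since $1/T\le\rho$, Part 2 of Theorem 4 follows once the expected total rounded utility is at least

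$$(1-\rho)\,T\cdot\mathrm{OPT}(Q)-1. \tag{1}$$

We will use the fact that $\mathrm{OPT}$ is concave. Indeed, let $Q=\sum_i\alpha_iQ_i$ and let $r_i$ be optimal for $Q_i$. Under $Q$, the policy $r(c)=\sum_i\alpha_iQ_i(c)r_i(c)/Q(c)$ has zero drift and utility $\sum_i\alpha_i\mathrm{OPT}(Q_i)$.

### 4.2 Errors Can Be Repaid

For a sufficiently large absolute constant $c_0$, set

$$\varepsilon=\frac{\rho}{100\log_2T},\qquad\kappa=\frac{c_0\Lambda^8h}{\rho},\qquad\eta_0=\frac{\eta}{4T^3}.$$

Let $\square=[-1,1]^m$, and let $\mathcal T$ be the unit $\ell_1$ ball of $\mathbb R^m$. For a pool $\mathbf x$, define the seminorm

$$\|\theta\|_{\mathbf x}=\max_{M,M'}\langle\theta,\Phi(\mathbf x,M)-\Phi(\mathbf x,M')\rangle .$$

Discrepancy enters the upper bound only through the following lemma. We write $\mathbb E_t$ for expectation given the past before round $t$.

**Lemma 6.** *Let $z_1,\dots,z_T$ be any adapted process in which each $z_t$ includes a pool. Let $F_\theta(z)\in[0,1]$, for $\theta\in\mathcal T$, be functions with $|F_\theta(z)-F_{\theta'}(z)|\le\|\theta-\theta'\|_{\mathbf x}$, where $\mathbf x$ is the pool of $z$. With probability at least $1-\eta_0$, every interval $I\subseteq[T]$ and every $\theta\in\mathcal T$ satisfy*

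$$\Big|\sum_{t\in I}\big(F_\theta(z_t)-\mathbb E_tF_\theta(z_t)\big)\Big|\le\varepsilon\sum_{t\in I}\mathbb E_tF_\theta(z_t)+\frac\kappa2 .$$

The proof is in Appendix A. Apply the lemma to $F_\theta=\langle\theta,d\rangle^+$, and subtract the statements for $\theta$ and $-\theta$. For any ranker, with probability at least $1-\eta_0$,

$$\Big|\sum_{t\in I}\langle\theta,d_t-\mathbb E_td_t\rangle\Big|\le\varepsilon\sum_{t\in I}\mathbb E_t|\langle\theta,d_t\rangle|+\kappa\qquad\text{for all } I \text{ and all }\theta\in\mathcal T. \tag{2}$$

Next, we describe the corrections available to a ranker. Let $G(Q)\subseteq\square$ be the convex set of drifts of all policies under $Q$. The ranking that maximizes $\langle\theta,\Phi(\mathbf x,M)\rangle$ does not depend on $Y$, so

$$H_{G(Q)}(\theta)=\mathbb E_Q\max_M\langle\theta,\Phi(\mathbf x,M)-\Phi(\mathbf x,Y)\rangle . \tag{3}$$

This is linear in $Q$. The maximum is nonnegative because $M=Y$ is allowed, and it satisfies the hypotheses of Lemma 6.

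Let $N_0$ be the least power of two that is at least $\kappa$. The first $N_0$ rounds contribute at most $2\kappa$ to the error. Divide the remaining rounds into *epochs* $(N,2N]$ for $N=N_0,2N_0,\dots$, truncated at $T$.

Within an epoch, let $\hat Q$ be the empirical law of the first $N$ rounds, and set

$$\sigma=\kappa/N\le1,\qquad\hat G=G(\hat Q)+\sigma\square,\qquad B=\tfrac12\big(\hat G\cap-\hat G\big)\subseteq\square .$$

The symmetric set $B$ is the ranker's budget for corrections. Call a law $Q$ *compatible* with the epoch if

$$|H_{G(\hat Q)}(\theta)-H_{G(Q)}(\theta)|\le\tfrac12H_{G(Q)}(\theta)+\sigma\|\theta\|_1\qquad\text{for all }\theta.$$

The set $B$ may be extremely thin in some directions. The next lemma shows that the surplus is then equally small in those directions.

**Lemma 7.** *Let $Q$ be compatible with the epoch.*

1. *$B\subseteq G(Q)+\sigma\square$.*
2. *If a policy has drift $g\in B+2\sigma\square$ under $Q$, then its surplus $d$ satisfies $\mathbb E_Q|\langle\theta,d\rangle|\le14H_B(\theta)$ for all $\theta$.*

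*Proof.* For the first part, compatibility gives $H_B\le\frac12H_{\hat G}\le\frac34H_{G(Q)}+\sigma\|\cdot\|_1$, and $H_{G(Q)}\ge0$.

For the second part, (3) and compatibility give

$$\mathbb E_Q\langle\theta,d\rangle^+\le H_{G(Q)}(\theta)\le2H_{\hat G}(\theta).$$

Since $B$ is symmetric, we also have $-\langle\theta,g\rangle\le H_B(\theta)+2\sigma\|\theta\|_1\le\frac52H_{\hat G}(\theta)$. Therefore

$$\mathbb E_Q|\langle\theta,d\rangle|=2\,\mathbb E_Q\langle\theta,d\rangle^+-\langle\theta,g\rangle\le7H_{\hat G}(\theta).$$

The left side is a seminorm in $\theta$, so it is the support function of a symmetric convex set $Z$. We have shown that $Z\subseteq7\hat G$. By symmetry, $Z\subseteq7(\hat G\cap-\hat G)=14B$. ∎

In each round of the epoch, the ranker will *request* a drift $q_t\in\rho B$ and then observe the *shortfall* $\xi_t=q_t-d_t$. Note that $\|\xi_t\|_\infty\le2$. Split the epoch recursively into halves to obtain its dyadic blocks. Call a block $I$ *good* if

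$$\xi(I):=\sum_{t\in I}\xi_t\ \in\ 50\varepsilon|I|\,B+5\kappa\,\square . \tag{4}$$

**Lemma 8.** *There is an online rule for choosing requests $q_t\in\rho B$ such that, as long as all completed blocks are good, the cumulative surplus within the epoch has $\ell_\infty$ norm $O(\kappa\log T)$.*

*Proof.* When a block $I$ ends, write $\xi(I)=v(I)+e(I)$ with $v(I)\in50\varepsilon|I|B$ and $\|e(I)\|_\infty\le5\kappa$. For a single round, take $v(I)=0$. For a block with halves $I'$ and $I''$, define its *installment*

$$a(I)=v(I)-v(I')-v(I'')=e(I')+e(I'')-e(I).$$

The first expression shows that $a(I)\in100\varepsilon|I|B$. The second shows that $\|a(I)\|_\infty\le15\kappa$.

Pay the installment by adding $a(I)/|I|$ to each of the next $|I|$ requests. In any round, at most one block of each length is being paid. Hence $q_t\in100\varepsilon\log_2(N)\,B\subseteq\rho B$.

At any time, the elapsed part of the epoch is a disjoint union of maximal completed blocks $I_1,\dots,I_j$, with $j\le1+\log_2N$. The installments of all completed blocks telescope to $\sum_iv(I_i)$. Consequently,

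$$-\sum_sd_s=\sum_s(\xi_s-q_s)=\sum_ie(I_i)+(\text{unpaid fractions of installments}).$$

At most one installment of each length is not fully paid. The norm is therefore at most $5\kappa(1+\log_2N)+15\kappa\log_2N$. ∎

### 4.3 An Optimal Ranker

It remains to deliver the requested drifts without knowing $Q$. We do this first when $Q$ is drawn from a known prior, and then remove the prior.

*Proof of Theorem 4.* Fix a finitely supported prior on $Q$. Let $Q_t$ be the posterior mean of $Q$ before round $t$. This is the conditional law of $(c_t,Y_t)$ given the past, and the ranker can compute it.

**The ranker for a known prior.** In round $t$ of an epoch, obtain $q_t$ from Lemma 8.

- With probability $1-\rho$, use a policy that attains $\mathrm{OPT}(Q_t)$.
- With probability $\rho$, use a policy whose drift under $Q_t$ lies in $q_t/\rho+\sigma\square$.

By Lemma 7, the second policy exists whenever $Q_t$ is compatible. If some $Q_t$ is incompatible or some block is not good, the ranker *gives up* and uses only the first policy from then on. It also uses only the first policy in the initial $N_0$ rounds.

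**Utility.** Given the past, the expected rounded utility of round $t$ is at least $(1-\rho)\mathrm{OPT}(Q_t)$. By concavity, $\mathbb E\,\mathrm{OPT}(Q_t)\ge\mathbb E\,\mathrm{OPT}(Q)$. The expected total is thus at least $(1-\rho)T\,\mathbb E\,\mathrm{OPT}(Q)$.

**Compatibility.** Fix an epoch. Condition on $Q$ and apply Lemma 6 to the maximum in (3). With probability at least $1-\eta_0$,

$$|H_{G(\hat Q)}(\theta)-H_{G(Q)}(\theta)|\le\varepsilon H_{G(Q)}(\theta)+\sigma/2\qquad\text{for all }\theta\in\mathcal T. \tag{5}$$

Fix a round $t$ of the epoch. By Markov's inequality, except with probability $T\eta_0$, the posterior probability that (5) fails is at most $1/T\le\sigma/2$. The left side of (5) never exceeds one, $\hat Q$ is determined by the past, and $H_{G(Q)}$ is linear in $Q$. Averaging (5) over the posterior therefore shows that $Q_t$ is compatible. By a union bound, all the $Q_t$ are compatible except with probability $T^2\eta_0$.

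**Error.** Suppose that all the $Q_t$ are compatible and that (2) holds. Here $\mathbb E_t$ conditions on the observed past, and not on $Q$. Until the ranker gives up, $\|\mathbb E_td_t-q_t\|_\infty\le\sigma$. Lemma 7 then gives $\mathbb E_t|\langle\theta,d_t\rangle|\le14H_B(\theta)$. Since $\sigma|I|\le\kappa$, inequality (2) shows that each completed block satisfies

$$\langle\theta,\xi(I)\rangle\le14\varepsilon|I|H_B(\theta)+2\kappa\|\theta\|_1\qquad\text{for all }\theta.$$

This implies (4), so by induction the ranker never gives up. Summing Lemma 8 over the epochs gives $\mathrm{Err}\le E_0$, where $E_0=O(\kappa\log^2T)=O(\Lambda^{10}h/\rho)$ does not depend on the prior. The failure probability is at most $(T^2+1)\eta_0\le\eta/(2T)$.

**Removing the prior.** Consider the zero-sum game in which nature picks $Q$ and the ranker pays

$$(1-\rho)T\cdot\mathrm{OPT}(Q)-\mathbb E[\text{total rounded utility}]+\frac{2T}{\eta}\,\mathbb P[\mathrm{Err}>E_0].$$

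The payments are bounded, and the ranker has finitely many deterministic strategies. Against every finitely supported prior, we have found a strategy whose expected payment is at most one. By the minimax theorem, a single randomized ranker pays at most one against every $Q$.

The last term of the payment is nonnegative, which proves (1). The first two terms sum to at least $-T$, so $\mathbb P[\mathrm{Err}>E_0]\le\eta(T+1)/(2T)\le\eta$. ∎

### 4.4 A Polynomial-Time Ranker

We can replace the posterior by the empirical law, at the price of a polynomial dependence on $m=n|\mathcal C|$.

**Theorem 9.** *There is an anonymous, $O(1/\rho)$-stable ranker with running time polynomial in $m$, $T$, and $\log(1/\eta)$ that satisfies the following for every $\mathcal D$. With probability at least $1-\eta$, its error is at most $E_1=O(\Lambda^{10}m/\rho)$. Its expected utility per round is at least $\mathrm{OPT}(\mathcal D)-O(\rho+E_1/T)$.*

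*Proof.* We may assume that $\rho\le1/2$. Increase $\kappa$ to $2c_0\Lambda^8m/\rho$. Lemma 6 remains true, since $h\le2|\mathcal C|$ (Beck and Fiala, 1981).

**Matching policies.** For $(\theta,\theta_0)\in[-1,1]^{m+1}$, consider the policy that outputs a permutation maximizing $\langle\theta,\Phi\rangle+\theta_0U$, with fixed tie breaking. This is a maximum-weight matching computation. Let $\mathcal R$ be the set of such policies whose parameters are multiples of $1/(16mT)$. Then $\ln|\mathcal R|=O(m\Lambda)$.

The (drift, utility) pairs achievable under $\hat Q$ form a polytope, described by one doubly stochastic matrix per observed context. For every direction in the unit $\ell_1$ ball, rounding the direction gives a policy in $\mathcal R$ that maximizes it over this polytope to within $1/(2T)$. Run multiplicative weights on the $2(m+1)$ signed coordinates, with these policies as responses. After $O(T^2\log 2m)$ iterations, their uniform mixture approximates any prescribed point of the polytope to within $1/T$ in each coordinate.

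**The ranker.** In round $t$ of an epoch, maximize empirical utility subject to the empirical drift lying in $q_t+\sigma\square$. This linear program is feasible because $B\subseteq\hat G$. Play the mixture over $\mathcal R$ that approximates its solution. Its empirical drift lies in $q_t+2\sigma\square$. The decompositions in Lemma 8 are also linear programs. In the first $N_0$ rounds, and after any block that is not good, sort by rounded score.

**Error.** Apply the multiplicative Chernoff bound, with a union bound over the epochs, over $\mathcal R$, and over a $(1/T)$-net of $\mathcal T$. With probability at least $1-\eta_0$,

$$|\mathbb E_QF-\mathbb E_{\hat Q}F|\le\varepsilon\,\mathbb E_{\hat Q}F+\sigma/2 \tag{6}$$

whenever $F$ is $\langle\theta,d\rangle^+$, with $\theta\in\mathcal T$, or the utility, of a policy in $\mathcal R$. By linearity, (6) extends to mixtures.

The law $\hat Q$ is compatible, so the played mixture has $\mathbb E_{\hat Q}|\langle\theta,d\rangle|\le14H_B(\theta)$ by Lemma 7. For $\theta\in\mathcal T$, (6) now yields

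$$\mathbb E_t|\langle\theta,d_t\rangle|\le28H_B(\theta)+\sigma,\qquad|\langle\theta,\mathbb E_td_t-q_t\rangle|\le14\varepsilon H_B(\theta)+3\sigma .$$

With (2), these give $\langle\theta,\xi(I)\rangle\le42\varepsilon|I|H_B(\theta)+5\kappa$. Thus all blocks are good, and Lemma 8 bounds the error.

**Utility.** Let $r^*$ attain $\mathrm{OPT}(Q)$, and include it in the union bound for (6). By (5), $Q$ is compatible. Lemmas 6 and 7, applied to $r^*$, show that its empirical drift lies in $v^*+\sigma\square$ for some $v^*\in14\varepsilon B\subseteq\rho B$.

The point $(q_t-(1-2\rho)v^*)/(2\rho)$ lies in $B$, so some policy $r'$ has empirical drift within $\sigma$ of it. Then $(1-2\rho)r^*+2\rho r'$ is feasible for the linear program. By (6), the played mixture has utility at least $\mathrm{OPT}(Q)-O(\rho+\sigma)$. Finally, $\sigma$ sums to at most $\kappa$ over each epoch, and the events we used fail with total probability at most $4\eta_0\le\min\{\eta,1/T\}$. ∎

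## 5 Fairness, Stability, and Utility Tradeoffs

We now show that Theorem 4 is tight for every collection of groups. The lower bound holds even when the labels are conditionally independent and the predictions are exactly correct. Take $L=3$, $\tau(p)=p_2/2+p_3$, $w=(1,0,\dots,0)$, and $\eta=1/4$.

**Theorem 10.** *Let $n\ge2$, and let $\mathcal C$ contain a group other than $\emptyset$ and $\mathcal X$. Suppose that for every $\mathcal D$, a ranker has expected utility per round at least $\mathrm{OPT}(\mathcal D)-3\rho$.*

1. *If $\mathbb P[\mathrm{Err}\le D]\ge3/4$ for every $\mathcal D$, then $D=\Omega\big(h/(\rho\Lambda^2)\big)$. Even without the utility assumption, $D=\Omega(h/\Lambda^2)$.*
2. *If the ranker is $\gamma$-stable and $\rho\le1/24$, then $\gamma\ge1/(96\rho)$.*

*Proof.* Fix an individual $z$, and let $A_{S,x}=\mathbf 1_{x\in S}-\mathbf 1_{z\in S}$. Let $s_0=\max\{1,\lfloor R_0/\ln(8T)\rfloor\}$. Among the square submatrices of $A$ of order at most $s_0$, choose one, $A_0$ of order $s$, that maximizes $\delta=|\det A_0|^{1/s}$. Our assumption on $\mathcal C$ gives $\delta\ge1$.

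By (F2), any $s_0$ columns of $A$ have $\gamma_2=O(\Lambda\delta)$. By (F3), any $R_0$ columns have $\gamma_2=O(\Lambda^{3/2}\delta)$. The incidence matrix differs from $A$ by a matrix with $\gamma_2\le1$, so (F2) gives

$$h=O(\Lambda^2\delta). \tag{7}$$

For Part 1, the pool is $(x,z,\dots,z)$, where $x$ is uniform among the $s$ columns of $A_0$. The copies of $z$ have label $2$, and $x$ has label $1$ or $3$. Say that $x$ *wins* if its label is $3$. Let

$$K=\{v\in\mathbb R^s:\|A_0v\|_\infty\le D\},\qquad\text{so that}\quad\mathrm{vol}(K)=(2D/\delta)^s.$$

**Without the utility assumption.** Let $x$ win with probability $1/2$. Let $v_x$ be the number of times $x$ wins minus the number of times it is ranked first. If $\mathrm{Err}\le D$, then $v\in K\cap\mathbb Z^s$.

By the choice of $s_0$, all $s$ individuals appear with probability at least $7/8$. Condition on such a sequence of pools. The last appearance of each $x$ adds a fresh fair bit to $v_x$, so $v\bmod2$ is uniform. Hence $K\cap\mathbb Z^s$ meets at least $5/8$ of the residue classes modulo two.

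Every class is then a sum of two such classes, so $\mathbb Z^s\subseteq2K+2\mathbb Z^s$. Iterating, as in Lovász et al. (1986), gives $2^{-j}\mathbb Z^s\subseteq2K+\mathbb Z^s$ for all $j$. The set $2K+\mathbb Z^s$ is closed, so it equals $\mathbb R^s$. Thus $\mathrm{vol}(2K)\ge1$, and $D\ge\delta/4$.

With (7), this proves the second claim of Part 1. It also proves the first claim when $\rho$ is at least an absolute constant.

**With the utility assumption.** In each round, let the prediction for $x$ be *high* or *low* with equal probability. In these two cases, $x$ wins with probability $3/4$ or $1/4$, as predicted. Sorting by score is fair in expectation, so it attains $\mathrm{OPT}$. Call a round an *override* if the ranker disagrees with the scores about whether $x$ is first. Each override costs $1/4$, so the expected number of overrides is at most $12\rho T$.

Let $u=\lfloor c_1^2/\rho^2\rfloor$ for a small absolute constant $c_1$. We may assume that $u$ exceeds a large constant. Since $s\le R_0\le2\rho^2T$, we have $su\le T$. Some window of $su$ consecutive rounds contains at most $24\rho su$ overrides in expectation. With probability at least $3/4$, it contains at most $s\nu$ overrides, where $\nu=96\rho u+1$.

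Let $y_x$ be the number of wins of $x$ in this window minus its number of high predictions. The total surplus over the window has norm at most $2\,\mathrm{Err}$. So, with probability at least $1/2$,

$$y\in2K+\{o:\|o\|_1\le s\nu\}. \tag{8}$$

We first count the integer points in this set. There are at most $8^s$ integer vectors of $\ell_1$ norm at most $s$. The $\ell_1$ ball in (8) is therefore covered by $8^s$ translates of $[-\nu,\nu]^s$. Placing a unit cube around each integer point bounds the count by $8^s\,\mathrm{vol}(2K+[-2\nu,2\nu]^s)$.

By Jacobi's complementary minor identity and the maximality of $\delta$, each $i\times i$ minor of $A_0^{-1}$ has absolute value at most $\delta^{s-i}/\delta^s=\delta^{-i}$. Since $K=D\,A_0^{-1}[-1,1]^s$, the volume formula for zonotopes gives

$$\mathrm{vol}\big(2K+[-2\nu,2\nu]^s\big)\le4^s\sum_{i=0}^s\binom si^2(D/\delta)^i\nu^{s-i}\le\big(8(D/\delta+\nu)\big)^s .$$

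Next, we bound the probability of each value of $y$. Given the numbers of appearances $N_x$, the coordinates of $y$ are independent lazy random walks. Each value thus has probability at most $\prod_xC/\sqrt{N_x+1}$, for an absolute constant $C$. The multinomial theorem gives

$$\mathbb E\prod_x\frac1{N_x+1}\le\frac{s^s\,(su)!}{(su+s)!}\le u^{-s}.$$

By Jensen's inequality, each value of $y$ has probability at most $(C/\sqrt u)^s$.

Since (8) has probability at least $1/2$, we conclude that $\sqrt u\le128C\,(D/\delta+96\rho u+1)$. For small $c_1$ and large $u$, the last two terms contribute at most $\sqrt u/2$. Hence $D=\Omega(\delta/\rho)$, and (7) completes Part 1.

**Stability.** Let the pool consist of $n$ copies of $z$, so that every ranking is fair. Let all predictions be supported on labels $1$ and $3$. One of the first two individuals, chosen at random, has score $1/2+12\rho$, and all others have score $1/2$.

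The two possible prediction matrices are at $\ell_1$ distance $48\rho$. A $\gamma$-stable ranker therefore puts the better individual first with probability at most $(1+48\gamma\rho)/2$. It loses at least $6\rho(1-48\gamma\rho)$ utility per round, which exceeds $3\rho$ unless $\gamma\ge1/(96\rho)$. ∎

## 6 Conclusions and Future Work

Multigroup fairness in ranking does not require independence within a pool. A stable ranker that learns from correlated data can match the realized merit rankings, on every group and at every cutoff, up to an error governed by hereditary discrepancy. Its tradeoff with utility is optimal up to polylogarithmic factors.

The main remaining question is whether the bound of Theorem 4 can be attained in polynomial time. A second question concerns feedback. We assumed that all labels are revealed after each round, whereas click data reveal only those near the top. Finally, our guarantee is an ex post analogue of multiaccuracy. It would be interesting to determine the optimal error when the groups may also depend on the ranker's own probabilities, as they do in multicalibration.

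## A Proof of the Key Concentration Lemma

Call the $2m$ signed standard basis vectors of $\mathbb R^m$ *atoms*. Let $\mathcal T_R\subseteq\mathcal T$ be the set of averages of $R$ atoms, so that $|\mathcal T_R|\le(2m)^R$. Independent sampling approximates any $\theta\in\mathcal T$ by a member of $\mathcal T_R$ with error about $1/\sqrt R$. Discrepancy improves this to about $h/R$ when $R\le R_0$.

For a sufficiently large absolute constant $c_2$, let

$$\Gamma=c_2\Lambda^4h,\qquad\alpha_R=\frac{\Gamma}{\min\{R,\sqrt{RR_0}\}}.$$

**Lemma 11.** *For every $\theta\in\mathcal T$ and every power of two $R\le2T$, there is a random $\theta_R\in\mathcal T_R$ such that every pool $\mathbf x$ satisfies $\mathbb P[\|\theta-\theta_R\|_{\mathbf x}>\alpha_R]\le T^{-2}$.*

*Proof.* For $x\in\mathcal X$ and $j\in[n]$, define $\varphi_{x,j}\in[0,1]^m$ by

$$\varphi_{x,j}(S,k)=\mathbf 1_{x\in S}\cdot\mathbf 1_{j\le k}\cdot\frac{\min\{j,k\}}{\max\{j,k\}} . \tag{9}$$

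If a permutation $\pi$ puts individual $i_j$ in position $j$, then $\Phi(\mathbf x,\pi)=\sum_j\varphi_{x_{i_j},j}/j$. Therefore

$$\|\theta-\theta_R\|_{\mathbf x}\le2(1+\ln n)\max_{i,j\in[n]}|\langle\theta-\theta_R,\varphi_{x_i,j}\rangle| . \tag{10}$$

Take any $r$ atoms $a_1,\dots,a_r$, and consider the matrix with entries $\langle a_l,\varphi_{x,j}\rangle$. Its columns are indexed by $l$ and its rows by all pairs $(x,j)$; only finitely many rows are distinct. Up to column signs, it is the entrywise product of the three factors in (9). We bound $\gamma_2$ of each.

- The first factor is the incidence matrix of $r$ groups. Any $R_0$ of them give a matrix of rank at most $R_0$, which has $\gamma_2=O(\Lambda h)$ by (F1) and (F2). By (F3), the whole factor has $\gamma_2=O(\Lambda h\sqrt{\lceil r/R_0\rceil})$.
- The second factor has $\gamma_2=O(\Lambda)$ by (F3).
- The third factor has $\gamma_2\le1$. Its entries are the inner products of the unit vectors $\mathbf 1_{[0,j^2]}/j$ and $\mathbf 1_{[0,k^2]}/k$ in $L^2(\mathbb R)$.

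We can thus write $\langle a_l,\varphi_{x,j}\rangle=\langle u_{x,j},v_l\rangle$ with $\|v_l\|_2\le1$ and $\|u_{x,j}\|_2=O(\Lambda^2h\sqrt{\lceil r/R_0\rceil})$.

Now let $r$ be even, and pair the atoms. Apply (F4) to the vectors $(v_{2l}-v_{2l-1})/2$, and use the signs to keep one atom from each pair. For every $(x,j)$, the resulting change in the average of $\langle a_l,\varphi_{x,j}\rangle$ is subgaussian with scale $O(\Lambda^2h\sqrt{\lceil r/R_0\rceil}/r)$.

Write $\theta$ as the mean of a distribution on atoms. Draw independent atoms from it, their number being a power of two that is at least $2T^2$. The sampling error against each $\varphi_{x,j}$ is subgaussian with scale $O(1/T)$. Halve repeatedly until $R$ atoms remain, and let $\theta_R$ be their average.

The subgaussian bound for each halving holds conditionally on the earlier ones, and the scales sum geometrically. Hence $\langle\theta-\theta_R,\varphi_{x,j}\rangle$ is subgaussian with scale $O(\Lambda^2h/\min\{R,\sqrt{RR_0}\})$. A union bound over the $n^2$ pairs in (10) costs a further factor $O(\sqrt\Lambda)$ and completes the proof. ∎

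*Proof of Lemma 6.* Let $\bar R=2^J\in[T,2T)$. Fix $\theta\in\mathcal T$, and draw $\theta_1,\theta_2,\theta_4,\dots,\theta_{\bar R}$ from Lemma 11. Write $\mathbb E'$ for expectation over these draws alone. Define

$$f_R=(F_{\theta_R}-\alpha_R)^+ .$$

Then $f_1=0$, because $\alpha_1\ge1$. For $R<\bar R$, let $g_R$ be $f_{2R}-f_R$ clipped to $[-2\alpha_R,2\alpha_R]$. Always $|g_R|\le1$. Moreover, $g_R$ belongs to a fixed family $\mathcal G_R$ of at most $(2m)^{3R}$ functions, which does not depend on $\theta$.

**Approximation.** Fix $z$. Except with probability $(J+1)/T^2$, all the approximations of Lemma 11 hold at its pool. In that case, for every $R$,

$$0\le F_\theta(z)-f_R(z)\le\min\{F_\theta(z),\,2\alpha_R\}.$$

It follows that no clipping occurs, that $|g_R(z)|\le F_\theta(z)$, and that $\sum_Rg_R(z)=f_{\bar R}(z)$. Averaging over the draws gives, for every $z$,

$$\mathbb E'|g_R(z)|\le F_\theta(z)+O(\Lambda/T^2),\qquad\mathbb E'\Big|F_\theta(z)-\sum_Rg_R(z)\Big|\le2\alpha_{\bar R}+O(\Lambda^2/T^2). \tag{11}$$

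**Concentration.** For a function $g$ and an interval $I$, let

$$\mathrm{dev}_I(g)=\Big|\sum_{t\in I}\big(g(z_t)-\mathbb E_tg(z_t)\big)\Big|.$$

We take a union bound over all intervals, all $R$, and all $g\in\mathcal G_R$. For total failure probability $\eta_0$, it suffices that each event at level $R$ fails with probability at most $2e^{-\beta_R}$, for a suitable $\beta_R=O(R\Lambda)$.

For $R\le R_0$, set $\mu=\varepsilon/(2J\alpha_R)$. Then $|\mu g|\le1$, so $\mathbb E_te^{\pm\mu g}\le\exp(\pm\mu\,\mathbb E_tg+\mu^2\,\mathbb E_tg^2)$. Markov's inequality for the two resulting supermartingales, together with $g^2\le2\alpha_R|g|$ and $\alpha_RR=\Gamma$, gives

$$\mathrm{dev}_I(g)\le\mu\sum_{t\in I}\mathbb E_tg(z_t)^2+\frac{\beta_R}{\mu}\le\frac\varepsilon J\sum_{t\in I}\mathbb E_t|g(z_t)|+O\Big(\frac{\Gamma\Lambda^2}{\varepsilon}\Big). \tag{12}$$

For $R>R_0$, Azuma's inequality and $R_0\ge\rho^2T$ give

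$$\mathrm{dev}_I(g)=O\big(\alpha_R\sqrt{T\beta_R}\big)=O\big(\Gamma\sqrt{T\Lambda/R_0}\big)=O\big(\Gamma\sqrt\Lambda/\rho\big). \tag{13}$$

**Conclusion.** Fix an outcome of the process on which (12) and (13) hold for all intervals and all members of the families. For every $\theta$, they then apply to every realization of the $g_R$. Sum over the $J$ levels, take $\mathbb E'$, and use (11) both at the realized $z_t$ and inside $\mathbb E_t$. Since $T\alpha_{\bar R}\le\Gamma/\rho$ and $\varepsilon\le\rho$, we obtain

$$\mathrm{dev}_I(F_\theta)\le\varepsilon\sum_{t\in I}\mathbb E_tF_\theta(z_t)+O\big(\Gamma\Lambda^3/\varepsilon\big).$$

The last term is $O(\Lambda^8h/\rho)$, which is at most $\kappa/2$ when $c_0$ is large enough. ∎
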